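# PROXIMAL POINT ALGORITHM IN NONNEGATIVE CURVATURE: EXAMPLES AND RIGIDITY

Claude

*Autonomous unpublished manuscript*

We study the proximal point algorithm for real-valued convex functions on a complete noncompact Riemannian manifold of nonnegative sectional curvature. We assume that the minimizer set of some convex function is a compact submanifold $S$ without boundary. We prove that the iteration is single-valued for every convex function if and only if the geodesics normal to $S$ realize the distance to $S$ and certain curvatures along them, selected by the normal holonomy group, vanish. In this case the convex functions are exactly the holonomy-invariant convex functions of a normal space, and the algorithm is the Euclidean one, carried by the exponential map. Every compact group of orthogonal transformations occurs, on a manifold with conjugate points. If $S$ is a point, only Euclidean space occurs.

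*Keywords:* Proximal point; Convex function; Nonnegative curvature; Soul; Holonomy

*Mathematics Subject Classifications 2020:* 90C25, 53C20, 53C24

## 1. INTRODUCTION

Ferreira and Oliveira [5] proved that the proximal point algorithm is well defined and convergent on Hadamard manifolds. They ended their paper by asking on which other manifolds the method can be defined. We treat this question for nonnegative sectional curvature, the setting in which the same authors proved convergence of the subgradient method [4].

Let $M$ be a complete connected Riemannian manifold. As in [5], a function $f:M\to\mathbb R$ is convex if it is convex along every geodesic. For the problem
$$\min_{x\in M}f(x), \tag{1}$$
the algorithm chooses
$$x_{k+1}\in\operatorname*{argmin}_{y\in M}\{f(y)+\lambda_k\rho_{x_k}(y)\},\qquad \rho_x(y)=\tfrac12d^2(x,y),\quad\lambda_k>0. \tag{2}$$
A convex function decreases at most linearly, so the set in (2) is nonempty. We call $M$ *proximal* if this set is a single point for every convex $f:M\to\mathbb R$, every $x_k$ and every $\lambda_k$.

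The extensions of [5] known to us do not decide which manifolds are proximal. Bačák [1] treats CAT(0) spaces. Bento, Cruz Neto and Oliveira [2] allow any curvature and prove convergence of bounded sequences under the Kurdyka–Łojasiewicz inequality. Martínez-Rubio, Roux and Pokutta [11] allow positive curvature in uniquely geodesic regions. De Lima [6] studies sets with a well defined projection, and Kristály et al. [10] show that several other convexity assumptions force a Hadamard manifold to be Euclidean.

Our main result, Theorem 5.1, characterizes the proximal manifolds of nonnegative curvature on which some problem (1) has a compact submanifold without boundary as its solution set. This assumption is automatic if the step, including its geodesic, is required to be unique for constrained problems too (Corollary 5.2). The result shows both that [5] can be extended and where the extension stops. Well definedness and convergence hold on many manifolds with conjugate points, such as tangent bundles of spheres with suitable metrics. On every proximal manifold of our class, however, the algorithm only solves Euclidean convex problems in other coordinates.

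The geometric tools come from Cheeger and Gromoll [3], Sharafutdinov [14] and Perelman [12]. Lemma 2.1 is a form of Wilking's transversal Jacobi equation [16], close to Sperança's formula for dual holonomy fields [15]. Lemma 3.2 builds on the convexity of small tubes about a soul, due to Guijarro and Walschap [8]. Lemma 4.1 adapts the classical argument that Chebyshev sets are suns. We prove these lemmas in the form needed here.

## 2. BASI​C CONCEPTS

Standard facts of Riemannian geometry can be found in [13]. From now on $M$ is smooth, complete, connected and noncompact, with sectional curvature $K\ge0$. (On a compact manifold all convex functions are constant.) Along a geodesic $c$, the operator $R_c=R(\cdot,c')c'$ is symmetric and positive semidefinite. We write grad and Hess on $M$, and $\nabla$ and $D^2$ in Euclidean space.

A set is *totally convex* if it contains every geodesic segment whose ends it contains. A *soul* is a compact totally convex submanifold without boundary.

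**Theorem 2.1** *The manifold $M$ has a soul. For every unit speed ray $\gamma$, the Busemann function $b_\gamma(x)=\lim_{r\to\infty}(r-d(x,\gamma(r)))$ is convex.*

*Proof* See [3]. ∎

Except in Corollary 5.2, where we deduce it, we make the following assumption.

**(A)** There is a convex function $F:M\to[0,\infty)$ whose zero set $S$ is a nonempty compact submanifold without boundary.

Then $S$ is a soul. Put $d_S=d(\cdot,S)$ and $\rho_S=d_S^2/2$. For a unit normal vector $v$ put $\gamma_v(r)=\exp(rv)$.

**Theorem 2.2** *Let $\nu$ be a parallel unit normal field along a unit speed geodesic of $S$. Then $(\tau,r)\mapsto\exp(r\nu(\tau))$ is a totally geodesic isometric immersion of $\mathbb R\times[0,\infty)$.*

*Proof* The limit of the gradient flow of $F$ is a distance nonincreasing retraction onto $S$; this is the construction of [14]. Given such a retraction, the statement is part (B) of the theorem of [12]. ∎

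Fix $r_0\in(0,\infty]$ such that the normal exponential map is a diffeomorphism from the normal vectors of length less than $r_0$ onto the tube $\{d_S<r_0\}$. The images of the normal spaces are the *fibres*. Vectors tangent to the fibres are *vertical*, and vectors orthogonal to them are *horizontal*.

By Theorem 2.2, a parallel field $X$ along $\gamma_v$ with $X(0)\in TS$ satisfies $R_{\gamma_v}X=0$. Hence $\langle X,J\rangle''=0$ for every Jacobi field $J$, and so $X$ is horizontal. It follows that the projection $\pi$ of the tube onto $S$ is a Riemannian submersion. Its horizontal geodesics are the curves $\tau\mapsto\exp(r\nu(\tau))$. They are complete and bounded.

Fix $o\in S$. Let $E$ be the normal space at $o$, let $H\subset O(E)$ be the closure of the normal holonomy group, and let $\mathfrak h$ be its Lie algebra. For $u\in E$ set
$$N_u=(\mathfrak hu)^\perp\subset E,\qquad L_u=d(\exp_o)_u|_E .$$
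Thus $N_u$ is the normal space of the orbit $Hu$. For $\|u\|<r_0$, the map $L_u$ is an isomorphism onto the vertical space at $\exp u$. We call $u$ *regular* if $\dim\mathfrak hu$ is maximal; regular vectors are dense. Since $o$ is arbitrary, whatever we prove for this fibre holds for all fibres.

A point $y=\exp u'$ of the tube determines an orbit $O(y)\subset E$, the one containing the parallel translates of $u'$. An $H$-invariant function $h$ on $E$ therefore defines
$$\hat h(y)=h(O(y)).$$
This function is as smooth as $h$ and is constant along horizontal geodesics. Conversely, every continuous function that is constant along them has this form, because the holonomies of broken geodesics are dense in $H$.

**Definition 2.1** $M$ is *transversally flat* if, for every $o\in S$ and every unit normal vector $v$ at $o$:

(i) $d_S(\gamma_v(r))=r$ for all $r\ge0$;

(ii) $R_{\gamma_v}A=0$ on $[0,\infty)$ for every parallel field $A$ along $\gamma_v$ with $A(0)\in N_v$.

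Condition (i) says that $S$ has no cut points, so it allows us to take $r_0=\infty$.

**Lemma 2.1** *Let $V$ be a smooth field along a geodesic $c:\mathbb R\to M$. Suppose that, near every time outside a finite set, $V'=-QV$ for some symmetric solution $Q$ of $Q'+Q^2+R_c=0$. Then $V$ is parallel.*

*Proof* Put $m=\|V\|^2$. Then $m'=-2\langle QV,V\rangle$ and
$$m''=6\|V'\|^2+2\langle R_cV,V\rangle .$$
By continuity the last identity holds at all times. Since $(m')^2\le4m\|V'\|^2$, the function $y=(1+m)^{-1/2}$ satisfies
$$y''\le-3\|V'\|^2(1+m)^{-5/2}.$$
A positive concave function on $\mathbb R$ is constant. Hence $V'=0$. ∎

## 3. CONVEX ANALYSIS

We first construct convex functions with prescribed behaviour near $S$. We then find all convex functions of a transversally flat manifold. Mollification on $E$ always uses a nonnegative radial kernel, so it preserves invariance, convexity and Lipschitz constants.

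### 3.1. Convex Functions Near the Soul

For $a\in E$, define $\Gamma_u(a,a)\in E$ so that $L_u\Gamma_u(a,a)$ is the vertical part of the covariant acceleration of $s\mapsto\exp(u+sa)$ at $s=0$. It is quadratic in $a$ and smooth in $u$, and $\Gamma_0=0$. As $S$ is compact, there are $C>0$ and $0<r_1<\min\{1,r_0\}$ such that, in all fibres,
$$\|\Gamma_u(a,a)\|\le C\|u\|\|a\|^2\qquad\text{for }\|u\|\le r_1. \tag{3}$$

**Lemma 3.1** *Let $h$ be smooth and invariant near the orbit $Hu$, where $\|u\|<r_0$. At $\exp u$, the horizontal vectors belong to the kernel of $\operatorname{Hess}\hat h$, and*
$$\operatorname{Hess}\hat h(L_ua,L_ua)=D^2h(u)(a,a)-\langle\nabla h(u),\Gamma_u(a,a)\rangle. \tag{4}$$

*Proof* Formula (4) is the chain rule, since $\operatorname{grad}\hat h$ is vertical.

Let $c$ be a unit speed horizontal geodesic through $\exp u$. Near any given time, let $\beta$ be the distance in $S$ from a slightly earlier point of $\pi\circ c$. The gradient of $\beta\circ\pi$ is a unit horizontal field extending $c'$. Hence $Q=\operatorname{Hess}(\beta\circ\pi)$ solves $Q'+Q^2+R_c=0$. Differentiating the identity $\langle\operatorname{grad}\hat h,\operatorname{grad}(\beta\circ\pi)\rangle=0$ shows that $V=\operatorname{grad}\hat h$ satisfies $V'=-QV$ along $c$. By Lemma 2.1, $\operatorname{Hess}\hat h\,(c')=V'=0$. ∎

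**Lemma 3.2** *Let $h_0:E\to\mathbb R$ be invariant, convex and $1$-Lipschitz. Let $h=h_0+\delta\|\cdot\|^2$ with $0<\delta\le1$. There is a convex function $f:M\to\mathbb R$, bounded below, which equals $\hat h$ near $S$.*

*Proof* Put $r=\min\{r_1,2\delta/(3C)\}$. If $h_0$ is smooth, then $\|\nabla h(u)\|\le3$ for $\|u\|\le r$. Lemma 3.1 and (3) then give $\operatorname{Hess}\hat h\ge0$ on $\{d_S<r\}$. By mollification, $\hat h$ is convex along the geodesics of this tube for general $h_0$ as well.

The function $F$ is nondecreasing along geodesics leaving $S$. Hence $\mu=\inf\{F(x):d_S(x)\ge r/2\}$ is positive. For large $\Lambda$, the function $G=\Lambda(F-\mu/2)$ satisfies $G>\hat h$ on $\{r/2\le d_S<r\}$ and $G<\hat h$ on $\{F<\mu/4\}$. Take $f=\max\{\hat h,G\}$ in the tube and $f=G$ outside it. This function is locally convex, and therefore convex. ∎

### 3.2. Convex Functions on a Transversally Flat Manifold

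In this subsection $M$ is transversally flat and $r_0=\infty$. Along $s\mapsto\exp(sz)$ we use the Jacobi fields $J_b(s)=sL_{sz}b$, for $b\in E$. Since $\operatorname{grad}\rho_S=s\,\partial_s$ along all these geodesics,
$$sJ_b'(s)=\operatorname{Hess}\rho_S\,(J_b(s)). \tag{5}$$

**Proposition 3.1** *Let $u,w\in E$ and $y\in M$.*

(i) *If $a\in N_u$, then $\langle L_ua,L_ub\rangle=\langle a,b\rangle$ for all $b\in E$, and $\operatorname{Hess}\rho_S(L_ua)=L_ua$.*

(ii) *If $h$ is smooth and invariant, then $\operatorname{grad}\hat h(\exp u)=L_u\nabla h(u)$, a vector of norm $\|\nabla h(u)\|$.*

(iii) *$d(\exp u,\exp w)\le\|u-w\|$ and $\operatorname{dist}(u,O(y))\le d(\exp u,y)$.*

(iv) *If $w\in N_u$, then $t\mapsto\exp(u+tw)$, $t\in\mathbb R$, is a geodesic.*

*Proof* Item (i) is clear for $u=0$. Otherwise let $A$ be the parallel field along $s\mapsto\exp(su)$ with $A(0)=a$. By Definition 2.1, $J_a=sA$ and $\langle A,J_b\rangle''=0$. Thus $\langle A,J_b\rangle=s\langle a,b\rangle$. Together with (5), this gives (i).

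Item (ii) follows from (i), because $\nabla h(u)\in N_u$.

The geodesics $\gamma_v$ are rays, so Rauch's theorem gives $\|L_z\|\le1$ for all $z$. This proves the first inequality of (iii). For the second take $h=\operatorname{dist}(\cdot,Hu)$. By (ii) and mollification, $\hat h$ is $1$-Lipschitz. It vanishes at $\exp u$ and equals $\operatorname{dist}(u,O(y))$ at $y$.

For (iv), note that $w\in N_{u+tw}$ for all $t$, since the elements of $\mathfrak h$ are skew. By (i), the curve has constant speed $\|w\|$. For small $t\ge0$ we have $\operatorname{dist}(u+tw,Hu)=t\|w\|$, so by (iii) the curve is minimizing on a short interval starting at $0$. The same argument applies from any of its points. ∎

For a unit vector $v\in E$ define
$$\sigma_v(u)=\max_{\eta\in H}\langle\eta v,u\rangle.$$

**Proposition 3.2** *Every convex $f:M\to\mathbb R$ equals $\hat h$ for some invariant $h$. If $h:E\to\mathbb R$ is invariant and convex, then $\hat h$ is convex.*

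*Proof* A convex function is constant on a complete bounded geodesic. This proves the first assertion.

Let $b$ be the Busemann function of $\gamma_v$. By Proposition 3.1(iii),
$$\operatorname{dist}(u,rHv)\le d(\exp u,\gamma_v(r))\le\|u-rv\|.$$
Letting $r\to\infty$ gives $\langle v,u\rangle\le b(\exp u)\le\sigma_v(u)$. Since $b$ is convex, $b\circ\exp$ is invariant, and so $b=\hat\sigma_v$. Finally, an invariant convex $h$ is the supremum of its affine minorants. By invariance it is a supremum of functions $\alpha+\beta\sigma_v$ with $\beta\ge0$. Hence $\hat h$ is convex. ∎

In particular $\operatorname{Hess}\rho_S\ge0$. It remains to show that convexity of $\hat h$ implies convexity of $h$. Most straight lines of $E$ are not mapped to geodesics, and $\operatorname{Hess}\rho_S$ may vanish on vertical vectors. The next lemma deals with both difficulties.

**Lemma 3.3** *Let $g$ be smooth and invariant. Suppose that $w=\nabla g(u)$ is regular and that $D^2g(u)a=0$. Let $V$ be the vertical vector at $\exp u$ with $L_u^*V=a$. Then*
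$$\operatorname{Hess}\hat g(V,V)=0,\qquad\operatorname{Hess}\rho_S(V,V)\ge\|a\|^2.$$

*Proof* For $z\in E$ let $V_z$ be the vertical vector at $\exp z$ with $L_z^*V_z=a$. Put $m(z)=\|V_z\|^2$.

Consider the maps $\Psi_t(y)=\exp_y(t\operatorname{grad}\hat g(y))$. By Proposition 3.1,
$$\Psi_t(\exp z)=\exp(z+t\nabla g(z)),$$
and likewise in every fibre. The map $z\mapsto z+t\nabla g(z)$ commutes with parallel transport. So $d\Psi_t$ sends a horizontal vector to the horizontal vector with the same projection to $S$.

Along $c(t)=\exp(u+tw)$, the fields $J(t)=d\Psi_t(Y)$ are Jacobi fields with $J(0)=Y$ and $J'(0)=\operatorname{Hess}\hat g\,(Y)$. They span the tangent space whenever $I+tD^2g(u)$ is invertible, which excludes finitely many $t$. At the other times, $QJ=J'$ defines a symmetric solution of $Q'+Q^2+R_c=0$ with $Q(0)=\operatorname{Hess}\hat g$.

Put $V(t)=V_{u+tw}$. If $Y$ is horizontal, then $\langle J(t),V(t)\rangle=0$. If $Y=L_ub$, then
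$$\langle J(t),V(t)\rangle=\langle b+tD^2g(u)b,a\rangle=\langle b,a\rangle.$$
Differentiation gives $V'=-QV$. By Lemma 2.1, $V(t)$ is parallel. At $t=0$ this proves the first assertion. It also shows that $m(u+tw)=m(u)$ for all $t$.

For $s>0$, the function $s^2g(\cdot/s)$ has gradient $sw$ and Hessian $D^2g(u)$ at $su$. Applying the above to it, we get
$$m(s(u+tw))=m(su)\qquad(s>0,\ t\in\mathbb R). \tag{6}$$

Along $s\mapsto\exp(sz)$, the field $W=V_{sz}/s$ satisfies $\langle W,J_b\rangle=\langle a,b\rangle$. Differentiate at $s=1$, choosing $b$ with $J_b(1)=V_z$. By (5),
$$\operatorname{Hess}\rho_S(V_z,V_z)=-\langle W'(1),W(1)\rangle=-\frac12\frac{d}{ds}\Big|_{s=1}\frac{m(sz)}{s^2}.$$
By (6), this quantity is constant on the line $z=u+tw$.

Let $a_z$ be the orthogonal projection of $a$ on $N_z$. By Proposition 3.1(i), the projection of $V_z$ on $L_zN_z$ is $L_za_z$, and $\operatorname{Hess}\rho_S$ is the identity on this subspace. Since $\operatorname{Hess}\rho_S\ge0$, we conclude that
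$$\operatorname{Hess}\rho_S(V,V)\ge\|a_{u+tw}\|^2\qquad\text{for all }t. \tag{7}$$

Differentiating $\nabla g(e^{s\zeta}u)=e^{s\zeta}w$ gives $D^2g(u)\zeta u=\zeta w$ for $\zeta\in\mathfrak h$. Hence $a\in N_w$. Since $w$ is regular, $N_{u+tw}=N_{w+u/t}$ tends to $N_w$ as $t\to\infty$. So the right side of (7) tends to $\|a\|^2$. ∎

**Theorem 3.1** *If $M$ is transversally flat, its real-valued convex functions are exactly the functions $\hat h$ with $h:E\to\mathbb R$ invariant and convex.*

*Proof* By Proposition 3.2, it suffices to show that if $\hat h$ is convex, then $h$ is convex on each ball $\|u\|\le r$. Note that $h$ is locally Lipschitz.

For large $\Lambda$, the function $q(u)=\Lambda(\|u\|^2-(r+1)^2)$ is below $h$ for $\|u\|\le r$ and above $h$ for $r+2\le\|u\|\le r+3$. Replace $h$ by $\max\{h,q\}$ for $\|u\|\le r+3$ and by $q$ elsewhere. This preserves the convexity of $\hat h$. Let $h_\varepsilon$ be the mollification of the new $h$ at scale $\varepsilon\le1$. Outside a fixed closed ball $B$ we have $\nabla h_\varepsilon(u)=2\Lambda u$.

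*Step 1: $\hat h_\varepsilon$ is almost convex.* Trivialize the normal bundle near $o$ by parallel transport along the geodesics from $o$. In the resulting coordinates, $\hat h$ depends only on the $E$-coordinate. The geodesic with initial velocity $L_za$ has $E$-coordinate
$$z+sa-\tfrac12s^2\Gamma_z(a,a)+O(s^3),$$
locally uniformly in $z$. Write the midpoint inequality for $\hat h$ at the times $-s,0,s$, divide by $s^2$ and let $s\to0$. As $h$ is locally Lipschitz, we obtain, for each fixed $a$,
$$D^2h(a,a)\ge\langle\nabla h,\Gamma(a,a)\rangle$$
in the sense of distributions on $E$. Convolve this inequality with the kernel. Since $\Gamma$ is smooth and $\nabla h$ is locally bounded, the right side of (4) for $h_\varepsilon$ is at least $-O(\varepsilon)\|a\|^2$ on $B$. The maps $L_u^{-1}$ are bounded on $B$. Hence there is $C_1>0$, independent of $\varepsilon$, with
$$\operatorname{Hess}\hat h_\varepsilon(V,V)\ge-C_1\varepsilon\|L_u^*V\|^2 \tag{8}$$
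for $u\in B$ and all vertical $V$ at $\exp u$.

*Step 2: nondegeneracy.* Put $g_\tau=h_\varepsilon+\tau\|\cdot\|^2/2$ for $\tau>C_1\varepsilon$. We claim that $D^2g_\tau(u)$ is nonsingular whenever $\nabla g_\tau(u)$ is regular. Otherwise $u\in B$ and there is a null vector $a\ne0$. Lemma 3.3 and (8) then give the contradiction
$$0=\operatorname{Hess}\hat h_\varepsilon(V,V)+\tau\operatorname{Hess}\rho_S(V,V)\ge(\tau-C_1\varepsilon)\|a\|^2>0.$$

*Step 3: positivity.* Suppose that $w=\nabla g_\tau(u)$ is regular. For $\tau'\ge\tau$, the solutions $z$ of $\nabla g_{\tau'}(z)=w$ are nondegenerate by Step 2. They are uniformly bounded, since outside $B$ they satisfy $(2\Lambda+\tau')z=w$. By the implicit function theorem and compactness, $u$ continues to a curve of solutions $z(\tau')$ defined for all $\tau'\ge\tau$. The matrix $D^2g_{\tau'}(z(\tau'))$ is never singular, and it is positive definite for large $\tau'$. Hence $D^2g_\tau(u)$ is positive definite.

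Now let $u$ be regular. Then $\nabla h_\varepsilon(u)+\tau u$ is regular for all but finitely many $\tau$, because a suitable minor of $\zeta\mapsto\zeta(\nabla h_\varepsilon(u)+\tau u)$ is a nonzero polynomial in $\tau$. Therefore $D^2h_\varepsilon(u)\ge-C_1\varepsilon I$. By density this holds for all $u$. Letting $\varepsilon\to0$ shows that $h$ is convex. ∎

## 4. REGULARIZATION

We no longer assume transversal flatness. Let $f:M\to(-\infty,+\infty]$ be proper, lower semicontinuous and bounded below. We write its Moreau–Yosida regularization as
$$\varphi(x,t)=f_{1/t}(x)=\min_{y\in M}\{f(y)+t^{-1}\rho_x(y)\},\qquad t>0.$$
A *step* for $(x,t)$ is a geodesic $c:[0,t]\to M$ with $c(t)=x$ and
$$\varphi(x,t)=f(c(0))+\tfrac12t\|c'\|^2. \tag{9}$$
Equivalently, $c(0)$ attains the minimum and $c$ is minimizing. The minimizers are locally uniformly bounded. So $\varphi$ is locally Lipschitz, and limits of steps are steps.

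**Lemma 4.1** *Let $c:[0,\infty)\to M$ be a geodesic whose restriction to $[0,t]$ is a step. If steps are unique for all pairs near $(c(t),t)$, then the restriction of $c$ to some $[0,T]$ with $T>t$ is a step.*

*Proof* Where $\varphi$ is differentiable, the first variation formula shows that $\operatorname{grad}\varphi$ is the final velocity of the step and that $\partial_t\varphi=-\|\operatorname{grad}\varphi\|^2/2$. Near $(c(t),t)$ the step depends continuously on the pair, by uniqueness. So the almost everywhere derivative of $\varphi$ extends continuously, and $\varphi$ is $C^1$ there.

By Peano's theorem, the equation $X'(\tau)=\operatorname{grad}\varphi(X(\tau),\tau)$ has a solution on some $[t,T]$ with $X(t)=c(t)$. Along it, $\varphi$ has derivative $\|X'\|^2/2$. Extend $X$ by $c$ on $[0,t]$. Then
$$\varphi(X(T),T)=f(c(0))+\frac12\int_0^T\|X'\|^2\,d\tau\ge f(c(0))+\frac{d^2(c(0),X(T))}{2T}\ge\varphi(X(T),T).$$
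Equality holds throughout. Hence $X$ is a geodesic, it coincides with $c$, and it is a step. ∎

**Lemma 4.2** *Let $M$ be proximal. Let $f:M\to\mathbb R$ be convex, bounded below and smooth near $p$, and put $c(t)=\exp_p(t\operatorname{grad}f(p))$. Then $c|_{[0,t]}$ is a step for every $t>0$. Moreover, every parallel field $A$ along $c$ satisfies*
$$\int_0^\infty\langle R_cA,A\rangle\,dt\le\operatorname{Hess}f(A(0),A(0)). \tag{10}$$

*Proof* Since $f(y)\ge f(p)-\|c'\|d(p,y)$, a minimizer for $(c(t),t)$ is within $O(t)$ of $p$. For small $t$, the function $f+t^{-1}\rho_{c(t)}$ is strictly convex on a fixed small ball about $p$, and $p$ is a critical point. So $c|_{[0,t]}$ is a step for small $t$.

Suppose that $c|_{[0,t]}$ is a step. For pairs near $(c(t),t)$, the unique minimizer $y$ is near $p$, where $f$ is smooth. By first variation, any step starts with velocity $\operatorname{grad}f(y)$. So steps are unique, and Lemma 4.1 applies. Condition (9) is closed in $t$ and passes to initial subintervals. Hence it holds for all $t$.

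Thus $c$ minimizes $f(X(0))+\frac12\int_0^T\|X'\|^2$ among the curves with $X(T)=c(T)$. The second variation along the field $(1-t/T)A$ gives
$$\operatorname{Hess}f(A(0),A(0))+\frac{\|A\|^2}{T}\ge\int_0^T(1-t/T)^2\langle R_cA,A\rangle\,dt.$$
Letting $T\to\infty$ proves (10). ∎

## 5. PROXIMAL POINT ALGORITHM

**Theorem 5.1** *Let $M$ be complete, connected and noncompact, with $K\ge0$, and suppose that (A) holds. Then $M$ is proximal if and only if it is transversally flat.*

*In this case, write the starting point as $x_0=\exp u_0$, with $u_0$ in a normal space $E$. Every convex $f:M\to\mathbb R$ equals $\hat h$ for an invariant convex function $h$ on $E$, and the sequence (2) is*
$$x_k=\exp u_k,\qquad u_{k+1}=\operatorname*{argmin}_{w\in E}\{h(w)+\tfrac12\lambda_k\|w-u_k\|^2\}. \tag{11}$$

*Proof* Suppose that $M$ is proximal, and let $v\in E$ be a unit vector.

Take $f$ from Lemma 3.2 with $h_0=0$ and $\delta=1$, so that $f=d_S^2$ near $S$. Put $p=\gamma_v(\varepsilon)$ with $\varepsilon>0$ small. By Lemma 4.2, for every $r>\varepsilon$ the segment $\gamma_v|_{[\varepsilon,r]}$, suitably parametrized, is a step. Since $f\le f(p)$ on $\{d_S\le\varepsilon\}$, the distance from $\gamma_v(r)$ to this tube is $r-\varepsilon$. Hence $d_S(\gamma_v(r))=r$, which is (i) of Definition 2.1.

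For (ii), let $a\in N_v$ and take $f$ from Lemma 3.2 with $h_0=\sigma_v$. The identity
$$2\sigma_v(u)=1+\|u\|^2-\operatorname{dist}(u,Hv)^2$$
shows that $\sigma_v$ is smooth near $Hv$. It also shows that $\sigma_v(u)=\langle v,u\rangle$ for $u\in N_v$ near $v$, since $v$ is the point of $Hv$ nearest to such $u$. Using $\sigma_v\ge\langle v,\cdot\rangle$ and homogeneity, we get
$$\nabla\sigma_v(\varepsilon v)=v,\qquad D^2\sigma_v(\varepsilon v)(a,a)=0.$$
So for small $\varepsilon$ the function $f$ is smooth near $p=\gamma_v(\varepsilon)$, and $\operatorname{grad}f(p)=(1+2\delta\varepsilon)\gamma_v'(\varepsilon)$.

Let $A_\varepsilon$ be the parallel field along $\gamma_v$ with $A_\varepsilon(\varepsilon)=L_{\varepsilon v}a$. From (10), (4) and (3),
$$\int_\varepsilon^\infty\langle R_{\gamma_v}A_\varepsilon,A_\varepsilon\rangle\,dr\le(2\delta+3C\varepsilon)\|a\|^2.$$
As $\varepsilon\to0$, the fields $A_\varepsilon$ converge to the parallel field $A$ with $A(0)=a$. Apply Fatou's lemma and then let $\delta\to0$. We obtain $\langle R_{\gamma_v}A,A\rangle\equiv0$. Since $R_{\gamma_v}\ge0$, this gives (ii).

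Conversely, suppose that $M$ is transversally flat, and let $f$ be convex. By Theorem 3.1, $f=\hat h$ with $h$ convex. Let $x=\exp u$. Let $h_\lambda$ be the Euclidean regularization of $h$, and let $w$ be the Euclidean proximal point of $u$. By Proposition 3.1(iii), for all $y\in M$,
$$f(y)+\lambda\rho_x(y)\ge h(O(y))+\tfrac\lambda2\operatorname{dist}(u,O(y))^2\ge h_\lambda(u)\ge f(\exp w)+\lambda\rho_x(\exp w).$$
So $\exp w$ is a minimizer, and $f_\lambda=\widehat{h_\lambda}$. As $h$ is convex, $h_\lambda$ is $C^1$, and hence so is $f_\lambda$.

If $c:[0,1]\to M$ is a minimizing geodesic from any minimizer to $x$, first variation gives $\lambda c'(1)=\operatorname{grad}f_\lambda(x)$. This determines $c$, and therefore the minimizer. Thus $M$ is proximal and (11) holds. ∎

**Corollary 5.1** *Suppose that $K\ge0$ and that some convex $f:M\to\mathbb R$ has exactly one minimizer. Then $M$ is proximal if and only if it is isometric to Euclidean space. In particular, no complete noncompact manifold of dimension at least two with $K>0$ is proximal.*

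*Proof* Here (A) holds with $S$ a point. So $H$ is trivial and $N_u=T_oM$ for all $u$. If $M$ is proximal, $\exp_o$ is a diffeomorphism by Theorem 5.1 and an isometry by Proposition 3.1(i). The converse is classical. If $K>0$, there is a strictly convex exhaustion function [7], and it has exactly one minimizer. ∎

Lemma 4.2 of [5] determines not only the proximal point $p$ but also the vector $\exp_p^{-1}x$. If this is required for constrained problems too, (A) need not be assumed.

**Corollary 5.2** *Let $M$ be complete, connected and noncompact, with $K\ge0$. Suppose that $M$ is proximal and that steps are unique for the indicator function of each nonempty compact totally convex set. Then every soul satisfies (A), $M$ is transversally flat, and (11) holds.*

*Proof* Let $S$ be a soul and let $f$ be its indicator function. Each $\gamma_v$ is a step on short initial intervals, and hence on all of them by Lemma 4.1. So $d_S(\gamma_v(r))=r$ for all $r\ge0$.

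It follows that $b_{\gamma_v}\le d_S$, with equality on $\gamma_v$. Every point lies on some $\gamma_v$, so $d_S=\sup_vb_{\gamma_v}$. By Theorem 2.1 this function is convex. Thus (A) holds with $F=d_S$, and Theorem 5.1 applies. ∎

## 6. CONVERGENCE AND EXAMPLES

**Theorem 6.1** *Let $M$ be a proximal manifold with $K\ge0$ satisfying (A). Let $f:M\to\mathbb R$ be convex and let $\sum_k1/\lambda_k=\infty$. Then $f(x_k)\to f^*=\inf f$. If the minimizer set $U^*$ is nonempty, then $\{x_k\}$ converges to a point of $U^*$ and*
$$f(x_k)-f^*\le\frac{d^2(x_0,U^*)}{2\sum_{j<k}1/\lambda_j}\qquad(k\ge1).$$

*Proof* The corresponding statements for $h$ and $\{u_k\}$ hold by [9]. By (11), $f(x_k)=h(u_k)$, and convergence of $u_k$ implies that of $x_k$. Finally, $\operatorname{dist}(u_0,\operatorname{argmin}h)\le d(x_0,U^*)$ by Proposition 3.1(iii). ∎

We now construct proximal manifolds, using the homogeneous vector bundles familiar from [3]. Let $G$ be a compact connected Lie group with a bi-invariant metric. Let $G_0$ be a closed subgroup acting orthogonally on a Euclidean space $E\ne0$. Let $\mathfrak m$ be the orthogonal complement of the Lie algebra of $G_0$. Give
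$$M=(G\times E)/G_0,\qquad[g\eta,u]=[g,\eta u]\quad(\eta\in G_0),$$
the metric for which the quotient map is a Riemannian submersion. It is complete, and $K\ge0$ by O'Neill's formula.

**Theorem 6.2** *If $\mathfrak m$ generates the Lie algebra of $G$, then $M$ satisfies (A) and is proximal. Its real-valued convex functions are the functions $[g,u]\mapsto h(u)$ with $h$ convex and $G_0$-invariant. Every compact subgroup of $O(E)$ is the group $H$ of such a manifold having conjugate points.*

*Proof* Each geodesic of $M$ is the image of a geodesic $(g(t),u+ta)$ orthogonal to the $G_0$-orbits. So $F[g,u]=\|u\|$ is convex, and (A) holds with $S=G/G_0$. The normal geodesics are $r\mapsto[g,rv]$. They realize the distance to $S$, because $F$ is $1$-Lipschitz.

A flat totally geodesic surface of $G\times E$ that is orthogonal to the orbits projects to a flat totally geodesic immersed surface of $M$. One such surface is $(\tau,r)\mapsto(ge^{\tau X},rv)$, for $X\in\mathfrak m$. Hence the normal connection of $S$ is the one induced by the left-invariant distribution $\mathfrak m$. By Chow's theorem, curves tangent to this distribution join any two points of $G$. So $H$ is the image of $G_0$ in $O(E)$.

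If $a\in N_v$, then $\langle\zeta z,z'\rangle=0$ for all $z,z'\in\operatorname{span}\{v,a\}$ and $\zeta\in\mathfrak h$. So $\{g\}\times\operatorname{span}\{v,a\}$ is also flat, totally geodesic and orthogonal to the orbits. This gives (ii) of Definition 2.1, and Theorems 3.1 and 5.1 apply.

Given a compact $H\subset O(E)$, embed it as a proper subgroup $G_0$ of $G=SO(\dim E+4)$. The subalgebra generated by $\mathfrak m$ is normalized by $\mathfrak h$ and by $\mathfrak m$, so it is a nonzero ideal. As the Lie algebra of $G$ is simple, this ideal is the whole algebra. The soul $G/G_0$ is compact, of positive dimension, and has finite fundamental group, so it has conjugate points. Since it is totally geodesic, $M$ has conjugate points too. ∎

**Example 6.1** Take $G=SO(n+1)$ and $G_0=SO(n)$, with $n\ge2$. For $E=\mathbb R^n$ we obtain a proximal metric on the tangent bundle of the sphere $S^n$. If $E$ is the space of symmetric matrices, acted on by conjugation, we obtain a proximal manifold whose convex functions are the convex spectral functions.

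**Example 6.2** For $n=2$ and $E=\mathbb R^2$, after scaling the metric of $G$, the fibres are isometric to the plane $P$ with metric
$$dr^2+\frac{r^2}{1+r^2}\,d\theta^2 .$$
This plane has positive curvature. The product $S^2\times P$ has trivial normal holonomy, so it is not proximal by Theorem 5.1. The tangent bundle of $S^2$, which has the same soul and the same fibres, is proximal.

## 7. FINAL REMARKS

When $K\ge0$ and (A) holds, the iteration (2) is either multivalued for some convex function or is the Euclidean iteration (11) for all of them. Since $\lambda$ can be absorbed in $f$, the first alternative occurs for every prescribed value of the parameter.

Two points are left open. We do not know whether every complete noncompact manifold with $K\ge0$ satisfies (A); without (A), our necessity result is Corollary 5.2. Also, as in [5], our objectives are real-valued, and we have not proved that transversal flatness gives uniqueness for every extended-valued convex function.

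## References

[1] M. Bačák (2013). The proximal point algorithm in metric spaces. *Israel J. Math.*, 194, 689–701.

[2] G. C. Bento, J. X. Cruz Neto and P. R. Oliveira (2016). A new approach to the proximal point method: convergence on general Riemannian manifolds. *J. Optim. Theory Appl.*, 168, 743–755.

[3] J. Cheeger and D. Gromoll (1972). On the structure of complete manifolds of nonnegative curvature. *Ann. of Math.*, 96, 413–443.

[4] O. P. Ferreira and P. R. Oliveira (1998). Subgradient algorithm on Riemannian manifolds. *J. Optim. Theory Appl.*, 97, 93–104.

[5] O. P. Ferreira and P. R. Oliveira (2002). Proximal point algorithm on Riemannian manifolds. *Optimization*, 51, 257–270.

[6] R. F. de Lima (2016). Geometrical and analytical properties of Chebyshev sets in Riemannian manifolds. *Proc. Amer. Math. Soc.*, 144, 1697–1710.

[7] R. E. Greene and H. Wu (1976). $C^\infty$ convex functions and manifolds of positive curvature. *Acta Math.*, 137, 209–245.

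[8] L. Guijarro and G. Walschap (2000). The metric projection onto the soul. *Trans. Amer. Math. Soc.*, 352, 55–69.

[9] O. Güler (1991). On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 29, 403–419.

[10] A. Kristály, C. Li, G. López-Acedo and A. Nicolae (2016). What do 'convexities' imply on Hadamard manifolds? *J. Optim. Theory Appl.*, 170, 1068–1074.

[11] D. Martínez-Rubio, C. Roux and S. Pokutta (2024). Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429.

[12] G. Perelman (1994). Proof of the soul conjecture of Cheeger and Gromoll. *J. Differential Geom.*, 40, 209–212.

[13] P. Petersen (2016). *Riemannian Geometry*, 3rd ed. Springer.

[14] V. A. Sharafutdinov (1977). The Pogorelov–Klingenberg theorem for manifolds homeomorphic to $\mathbb R^n$. *Siberian Math. J.*, 18, 649–657.

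[15] L. D. Sperança (2018). On Riemannian foliations over positively curved manifolds. *J. Geom. Anal.*, 28, 2206–2224.

[16] B. Wilking (2007). A duality theorem for Riemannian foliations in nonnegative sectional curvature. *Geom. Funct. Anal.*, 17, 1297–1320.
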